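# Exact Limits of Virtual Inertia under Passive Control on a DC Bus with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract**—Virtual inertia slows down voltage changes in a DC grid, but too much of it lets constant power loads (CPLs) destabilize the grid. Known limits describe particular control laws. This paper determines the limit set by the circuit. For any number of nonidentical ideal converters feeding an ideal CPL through lossless inductors, we find exactly which inertias can be provided by local passive linear controllers of any order, with prescribed droop gains and small-signal stability from no load to rated load. For one converter, the required bus capacitance grows as the square root of the inertia, whereas the usual low-pass law needs linear growth. In that case we also prove that nonlinear, adaptive, or nonpassive control with the same inertia bound cannot change the square-root law. For meshed grids with line losses and nondegenerate modes, we show that a linear program gives the attainable inertias in the limit of light loads and small losses.

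## I. Introduction

Source converters in DC grids are often asked to behave like capacitors that are not physically present. This virtual inertia limits how fast the converter voltage reacts to a change in current. It is usually obtained by filtering the droop law or by emulating a machine [1], [2]. The same filtering removes damping that the grid needs against CPLs.

This conflict has mainly been studied one controller at a time. In [3]–[5], particular virtual impedance and inertia schemes are analyzed with regard to damping and voltage oscillations. In [1], Tu, Yu, and Lukic obtain the exact stability boundary for the first-order low-pass filter (LPF). For large inertia, their boundary requires a physical capacitance proportional to the virtual one. In [6], output impedance indices are proposed for comparing control laws. In [7], passivity indices give sufficient stability conditions for resistive networks.

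A related question was studied for tunnel diodes. In [8] and [9], one fixed negative resistance $-R$ behind an $LC$ section is to be stabilized by an arbitrary passive termination, which leads to the bound $L<3R^2C$. That problem has a single port, no inertia requirement, and no range of loads.

These results leave open how much of the limit in [1] is caused by the filter and how much by the circuit. To our knowledge, the largest inertia compatible with a given bus capacitor has not been determined, even for one converter.

In this paper, we answer this question for the lossless single-bus model of [1], with $n$ nonidentical converters and local passive linear controllers of any order. Stability is required at every load up to the rated one. The attainable inertias are described by $n$ explicit inequalities and a lower bound on the capacitance. For one converter with inductance $L$, bus capacitance $C$, and rated incremental load resistance $-R_\mathrm e$, an inertia $M$ is attainable if and only if

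$$C>\frac{L}{2R_\mathrm e^2}\qquad\text{and}\qquad M<M_*=\frac{8R_\mathrm e^4C^3}{L\,(4R_\mathrm e^2C-L)}.$$

Under the first condition, we then show that no controller with inertia at least $8M_*$ stabilizes this circuit, where inertia is defined for nonlinear laws by (15). Finally, we obtain an asymptotically exact criterion for lightly loaded, low-loss meshed grids with nondegenerate modes.

The proof uses two classical ideas. One is Tannenbaum's treatment of a gain interval by a conformal map of a slit domain [10]. The other is the use of expansions at infinity in broadband matching [11]. The main new step is Lemma 2, which shows that one admittance is extremal for all choices of the converters with a given parallel inductance.

Section II describes the model, and Section III states and proves the criteria. Section IV turns them into design steps, Section V applies them to the systems of [1], and Section VI concludes.

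## II. Representative DC System with General Virtual Inertia

Converter $k\in\{1,\dots,n\}$ feeds a bus capacitor $C$ through an inductor $L_k$. As in [1], the converters and the CPL are ideal and parasitic resistance is neglected. The model is

$$v_{\mathrm{ref},k}=V_\mathrm n-Z_k(s)\,i_k,\qquad L_k\dot i_k=v_{\mathrm{ref},k}-v,\qquad C\dot v=\sum_k i_k-\frac Pv .\tag{1}$$

The droop gains $K_k>0$ are prescribed. We call $Z_k$ *admissible* if it is real rational and strictly proper, has all its poles in $\operatorname{Re}s<0$, satisfies $Z_k(0)=K_k$, and is passive: $\operatorname{Re}Z_k(j\omega)\ge0$ for all $\omega$. Its order is unrestricted, and it is realized minimally.

Let $z(t)$ be the impulse response of a linear controller $Z$. A current step $\Delta I$ moves the reference voltage at the rate $-z(t)\Delta I$. We therefore define the *inertia* $M(Z)$, in farads, by

$$1/M(Z)=\sup_{t>0}|z(t)|.\tag{2}$$

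For admissible $Z$ we have $z(t)=\frac2\pi\int_0^\infty\operatorname{Re}Z(j\omega)\cos\omega t\,d\omega$. Hence $1/M(Z)=z(0^+)=\lim_{s\to\infty}sZ(s)$. The LPF $K\omega_\mathrm f/(s+\omega_\mathrm f)$ is admissible, and its inertia is the usual virtual capacitance $1/(K\omega_\mathrm f)$.

Put $1/L=\sum_k1/L_k$ and $1/K=\sum_k1/K_k$. Fix a rated power $0<P_\mathrm r<V_\mathrm n^2/(4K)$. The operating voltage is $V_\mathrm e=(V_\mathrm n+\sqrt{V_\mathrm n^2-4PK})/2$. As $P$ runs through $[0,P_\mathrm r]$, the conductance $g=P/V_\mathrm e^2$ runs through an interval $[0,G]$, with $G=1/R_\mathrm e<1/K$.

For one converter with an LPF, the stability condition of [1] at rated power is

$$C>C_0=\frac{L+\sqrt{L^2-4K(L/\omega_\mathrm f-R_\mathrm e/\omega_\mathrm f^2)}}{2KR_\mathrm e}.\tag{3}$$

We call positive inertias $(M_1,\dots,M_n)$ *attainable* if there are fixed admissible controllers with $M(Z_k)\ge M_k$ such that the Jacobian of (1) at the operating point is Hurwitz for every $P\in[0,P_\mathrm r]$.

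The admittance seen by the CPL is

$$Y(s)=Cs+\sum_kY_k(s),\qquad Y_k(s)=\frac1{L_ks+Z_k(s)}.\tag{4}$$

Suppose that $\operatorname{Re}s_0\ge0$ and no $L_ks_0+Z_k(s_0)$ vanishes. The latter is automatic when $\operatorname{Re}s_0>0$. Eliminating the currents and controller states shows that $s_0$ is an eigenvalue of the Jacobian if and only if $Y(s_0)=g$.

## III. Stability Analysis

### A. Positive Real Functions and the Extremal Admittance

A function $F$ is *positive real* (PR) if it is analytic with $\operatorname{Re}F\ge0$ in $\operatorname{Re}s>0$ and is real for $s>0$. Sums of PR functions, and reciprocals of nonzero ones, are PR. By Cauer's theorem [12], $F$ is PR if and only if

$$F(s)=cs+\int_{[0,\infty)}\frac{s\,d\mu(x)}{s^2+x},\qquad c\ge0,\quad\mu\ge0,\quad\int\frac{d\mu}{1+x}<\infty .\tag{5}$$

We call $c$ the *slope* and $\mu$ the *measure* of $F$. Both are unique, and we use the following standard consequences of (5).

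- If $F=cs+m_0/s+o(1/s)$ as $s\to+\infty$, then $\mu$ has mass $m_0$. If the next term is $-m_1/s^3$, then $\int x\,d\mu=m_1$.
- The atom at zero is $\lim_{s\downarrow0}sF(s)$.
- Where $F$ extends continuously to the positive imaginary axis, $d\mu=\frac2\pi\operatorname{Re}F(j\omega)\,d\omega$ with $x=\omega^2$.

We write $\mathbb H=\{\operatorname{Re}s\ge0\}$ and use principal square roots.

**Lemma 1.** *Let $Z$ be PR, continuous on $\mathbb H$, and zero at infinity, with a measure of finite mass $m>0$. Then $Z$ is a uniform limit on $\mathbb H$ of real rational functions $\sum_iw_i/(s-p_i)$ with $w_i>0$, $\sum_iw_i=m$, and $\operatorname{Re}p_i<0$. These functions have positive real part on $\mathbb H$.*

*Proof.* By uniform continuity, $Z(s+\delta)\to Z(s)$ uniformly as $\delta\downarrow0$. For fixed $\delta$, the kernel of (5) becomes $\frac12\sum_\pm(s+\delta\pm j\omega)^{-1}$. On $\mathbb H$ it is bounded by $1/\delta$ and is Lipschitz in $\omega$ with constant $1/\delta^2$. The measure can therefore be replaced by a finitely supported one of the same mass, with arbitrarily small uniform error. ∎

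Let $A=1/L-G^2/(2C)$, so that $A>0$ means $C>L/(2R_\mathrm e^2)$. When $A>0$, define

$$\sigma=\frac G{2C},\qquad\omega_\mathrm d=\sqrt{\frac1{LC}-\sigma^2},\qquad x_\pm=(\omega_\mathrm d\pm\sigma)^2 .\tag{6}$$

Then $A=C(\omega_\mathrm d^2-\sigma^2)$. The numbers $\sigma\pm j\omega_\mathrm d$ are the unstable poles at rated load when all reference voltages are frozen.

The extremal admittance is the PR function

$$Y_*=\sqrt{F_*^2+G^2}=\frac Cs\sqrt{s^2+x_-}\,\sqrt{s^2+x_+},\qquad F_*=Cs+\frac As .\tag{7}$$

Its measure is $\mu_*=A\delta_0+\rho$, where

$$d\rho(x)=\frac C\pi\,\frac{\sqrt{(x_+-x)(x-x_-)}}{x}\,dx,\qquad x_-\le x\le x_+ .\tag{8}$$

Up to normalization, (8) is the Marchenko–Pastur density, and (7) is the image admittance of a classical constant-$k$ band-pass ladder.

If $F=Cs+A/s-b_0/s^3+o(s^{-3})$, direct expansion gives

$$\sqrt{F^2+G^2}=Cs+\frac1{Ls}-\frac{b_0+2C\sigma^2\omega_\mathrm d^2}{s^3}+o(s^{-3}).\tag{9}$$

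Thus $\mu_*$ has mass $1/L$, while $\rho$ has mass $G^2/(2C)$ and first moment $2C\sigma^2\omega_\mathrm d^2$. For $t,\lambda\ge0$, set

$$\Phi(t)=\int\min(t,x)\,d\rho(x),\qquad\Psi(\lambda)=\max_{t\ge0}\{\Phi(t)-\lambda t\}.\tag{10}$$

The number $\Psi(\lambda)$ is the first moment of what remains of $\rho$ after mass $\lambda$ is removed from its upper end. It is zero exactly when $\lambda\ge G^2/(2C)$.

**Lemma 2.** *Let $Y$ be PR, with slope $C$ and a measure $\mu$ of mass $1/L$. Suppose that $G<Y(0^+)<\infty$ and that $Y$ takes no value in $(0,G]$ on $\operatorname{Re}s>0$. Then $A>0$, and*

$$\int\min(t,x)\,d\mu(x)>\Phi(t)\qquad\text{for every }t>0 .$$

*Proof.* In the open half-plane, $\operatorname{Re}Y>0$ and $Y\notin(0,G]$. Hence $Y^2-G^2\notin(-\infty,0]$, and $F=\sqrt{Y^2-G^2}$ is PR. Its expansion is $Cs+A/s+o(1/s)$, so its measure $\mu_F$ has mass $A$.

If $\mu_F((0,t))=0$ for some $t>0$, then $F(s)=\mu_F(\{0\})/s+O(s)$ as $s\downarrow0$. This contradicts $0<F(0^+)<\infty$. Therefore $\mu_F((0,t))>0$ for every $t>0$, and in particular $A>0$.

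Let $w=s^2>0$. Write $y,y_*,f,f_*$ for $Y,Y_*,F,F_*$ divided by $s$. Then

$$f_*-f=\frac{q(w)}w,\qquad q(w)=\int\frac{a\,d\mu_F(a)}{w+a}.$$

The function $1/(Y+Y_*)$ is PR with slope zero. If $\nu\ne0$ is its measure, then

$$\frac1{y+y_*}=w\,r(w),\qquad r(w)=\int\frac{d\nu(b)}{w+b}.$$

Since $y_*^2-y^2=f_*^2-f^2$, we obtain the factorization

$$y_*-y=q(w)\,r(w)\left(2C+\int\frac{d(\mu_F+A\delta_0)(c)}{w+c}\right).\tag{11}$$

We now express both sides with the kernel $(w+t)^{-3}$. Since $\mu$ and $\mu_*$ have equal masses,

$$\Delta(t):=\int\min(t,x)\,d\mu-\Phi(t)=\int(t-x)_+\,d(\mu_*-\mu).$$

This function is continuous, and $|\Delta(t)|\le t/L$. From $(w+x)^{-1}=2\int_0^\infty(t-x)_+(w+t)^{-3}dt$, the left side of (11) equals $2\int_0^\infty\Delta(t)(w+t)^{-3}dt$.

For the right side we use Feynman's parameter formulas. Let $H_{ab}(t)$ be the length of $\{\theta\in[0,1]:\theta a+(1-\theta)b\le t\}$. Then

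$$\frac1{(w+a)(w+b)}=2\int_0^\infty\frac{H_{ab}(t)\,dt}{(w+t)^3}.$$

Also, $1/[(w+a)(w+b)(w+c)]$ is the average of $(w+\theta_1a+\theta_2b+\theta_3c)^{-3}$ over the probability simplex. By Tonelli's theorem, the right side of (11) equals

$$2\int\frac{2CH(t)\,dt+d\tau(t)}{(w+t)^3},\qquad H(t)=\iint H_{ab}(t)\,a\,d\mu_F(a)\,d\nu(b),$$

for some positive measure $\tau$.

Because $2(w+t)^{-3}=\int_0^\infty u^2e^{-uw}e^{-ut}du$, uniqueness of the Laplace transform, applied twice, gives $\Delta\,dt=2CH\,dt+d\tau$. The function $H$ is nondecreasing. It is positive for $t>0$, because $H_{ab}(t)>0$ when $a<t$ and $\mu_F((0,t))>0$. By continuity, $\Delta(t)\ge2CH(t/2)>0$ for every $t>0$. ∎

### B. Proposed Inertia Criterion

Lemma 2 restricts the total admittance. The following criterion, which is the main result, shows that there is no other obstruction.

**Proposed Inertia Criterion.** *The inertias $(M_1,\dots,M_n)$ are attainable in the system (1) if and only if $C>L/(2R_\mathrm e^2)$ and*

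$$\sum_{k\in S}\frac1{L_k^2M_k}>\Psi\Big(\sum_{k\notin S}\frac1{L_k}\Big)\tag{12}$$

*for every nonempty $S\subseteq\{1,\dots,n\}$. If $L_1M_1\ge\dots\ge L_nM_n$, it suffices to check the $n$ sets $S=\{1,\dots,m\}$.*

*Proof.* Put $\beta_k=1/(L_k^2M_k)$. When $A>0$, the family (12) is equivalent to

$$\Lambda(t):=\sum_k\min\Big(\frac t{L_k},\beta_k\Big)>\Phi(t)\qquad\text{for all }t>0 .\tag{13}$$

Indeed, $\Lambda(t)$ is the minimum over all $S$ of $\sum_{k\in S}\beta_k+t\sum_{k\notin S}1/L_k$. The empty set imposes no condition, since $\Phi(t)\le tG^2/(2C)<t/L$. The minimum is attained at $S=\{k:L_kM_k\ge1/t\}$, which proves the last sentence of the criterion.

**1) Necessity.** Take admissible controllers that attain the inertias. The function $Y$ in (4) omits $(0,G]$ in $\operatorname{Re}s>0$, and $Y(0)=1/K>G$. Each $Y_k$ is PR, with

$$Y_k=\frac1{L_ks}-\frac1{L_k^2M(Z_k)\,s^3}+o(s^{-3}).$$

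Its measure $\mu_k$ thus has mass $1/L_k$ and first moment at most $\beta_k$. It follows that $\int\min(t,x)\,d\mu_k\le\min(t/L_k,\beta_k)$. Summing over $k$ and applying Lemma 2 gives $A>0$ and (13).

**2) Sufficiency.** The finitely many inequalities (12) are strict. We can therefore choose $0<\beta_k'<\beta_k$ such that (13) holds for the corresponding function $\Lambda'$.

*Step 1: a total admittance with a margin.* Let $1/K'=\sqrt{K^{-2}-G^2}$. For $\eta>0$, define

$$F_\eta=Cs+\Big(\frac sA+\frac{K'\eta}{s+\eta}\Big)^{-1},\qquad Y_\eta=\sqrt{F_\eta^2+G^2}.$$

We have $\operatorname{Re}F_\eta>0$ on all of $\mathbb H$. Hence $Y_\eta$ is analytic on $\mathbb H$, has positive real part, and omits $[0,G]$. Moreover, $Y_\eta(0)=1/K$, and $Y_\eta-Cs$ is analytic at infinity. In particular, $Y_\eta(\mathbb H)$ has positive distance from $[0,G]$.

The measure $\mu_\eta$ of $Y_\eta$ has a smooth positive density in $\omega$. By (9), it has mass $1/L$ and first moment $A^2K'\eta+2C\sigma^2\omega_\mathrm d^2$. As $\eta\to0$, we have $Y_\eta\to Y_*$ in $\operatorname{Re}s>0$. Thus $\mu_\eta\to\mu_*$ weakly, and the first moments converge as well.

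Consequently, the nondecreasing functions $\Phi_\eta(t)=\int\min(t,x)\,d\mu_\eta$ converge pointwise on $[0,\infty]$ to the continuous function $\Phi$. Such convergence is uniform. Let $t_0=\min_kL_k\beta_k'$. For $t\le t_0$ we have $\Phi_\eta(t)\le t/L=\Lambda'(t)$. On $[t_0,\infty]$, the function $\Lambda'-\Phi$ is continuous, positive, and eventually constant, so it has a positive minimum. We fix $\eta$ so small that $\Phi_\eta\le\Lambda'$ on $[0,\infty]$.

*Step 2: sharing the frequencies among the converters.* Call functions $\theta_k(\omega)\ge0$ a *partition* if $\sum_k\theta_k=1$ and $\int\theta_k\,d\mu_\eta=1/L_k$. Its moments are $b_k=\int x\,\theta_k\,d\mu_\eta$. We claim that some partition has $b_k\le\beta_k'$ for all $k$. This is a finite case of Strassen's coupling theorem [13], and we include a direct proof.

Each ordering of the converters gives a partition into consecutive intervals. Suppose that the convex hull of these $n!$ moment vectors misses the set $\{b\le\beta'\}$. By separation, there is $p\ge0$ with $p\cdot b>p\cdot\beta'$ for all of them. Relabel so that $p_1\ge\dots\ge p_n$, and take the interval partition for this order, with cut points $t_m$ on the $x$ axis. For $m<n$,

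$$\sum_{k\le m}b_k=\Phi_\eta(t_m)-t_m\sum_{k>m}\frac1{L_k}\le\Lambda'(t_m)-t_m\sum_{k>m}\frac1{L_k}\le\sum_{k\le m}\beta_k' .$$

For $m=n$, the same bound follows from $\Phi_\eta(\infty)\le\Lambda'(\infty)$. Multiplying by $p_m-p_{m+1}$, with $p_{n+1}=0$, and summing gives $p\cdot b\le p\cdot\beta'$. This contradiction proves the claim.

Next we smooth the partition. First mix it with a small multiple of the constant partition $L/L_k$, so that every $\theta_k$ has a positive lower bound. Then set $\theta_k=K/K_k$ outside a large compact subinterval of $(0,\infty)$ and mollify. The last two operations keep the sum equal to one, keep a fixed positive lower bound, and change $\theta_k$ arbitrarily little in $L^1((1+x)d\mu_\eta)$. Finally, restore the masses by adding small multiples of one fixed smooth bump function, with coefficients that sum to zero.

The result is a smooth positive partition with $b_k<\beta_k$, and with $\theta_k=K/K_k$ near $\omega=0$ and $\omega=\infty$.

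*Step 3: the controllers.* Define

$$\hat Y_k(s)=\int\frac{s\,\theta_k\,d\mu_\eta}{s^2+x},\qquad\hat Z_k=\frac1{\hat Y_k}-L_ks .$$

Then $Cs+\sum_k\hat Y_k=Y_\eta$. The function $\hat Y_k$ equals $(K/K_k)(Y_\eta-Cs)$ plus a Cauchy integral whose density is smooth and compactly supported in $0<\omega<\infty$. It is therefore continuous on $\mathbb H$ and analytic at infinity. It satisfies $\hat Y_k(0)=1/K_k$, and its real part on the axis is $\theta_k\operatorname{Re}Y_\eta>0$.

Since $1/\hat Y_k$ is PR with slope $L_k$, (5) shows that $\hat Z_k$ is PR. It is continuous on $\mathbb H$ and vanishes at infinity. It also satisfies $\hat Z_k(0)=K_k$ and $s\hat Z_k\to L_k^2b_k<1/M_k$.

Approximate $\hat Z_k$ by Lemma 1, and multiply by a constant close to one to restore the value $K_k$ at zero. This gives admissible $Z_k$ with $M(Z_k)>M_k$, as close to $\hat Z_k$ on $\mathbb H$ as desired. Because $|L_ks+\hat Z_k|=1/|\hat Y_k|$ is bounded below, the admittance (4) is then uniformly close to $Y_\eta$. It omits $[0,G]$ on $\mathbb H$, so the Jacobian is Hurwitz at every load. ∎

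### C. Impact of the Circuit on Attainable Inertia

The droop gains enter the criterion only through $R_\mathrm e$. We discuss four consequences.

**Minimum Capacitance**: Some admissible design exists exactly when $C>L/(2R_\mathrm e^2)$. The best LPF needs $C>L(1+\sqrt{1-K/R_\mathrm e})/(2KR_\mathrm e)$ [1]. It approaches the bound only at the power transfer limit $K\to R_\mathrm e$.

**Maximum Inertia**: Suppose that $n=1$, or more generally that all $L_kM_k$ are equal. With $M=\sum_kM_k$, we have $\Lambda(t)=\min\{t/L,\,1/(L^2M)\}$. Given the minimum capacitance condition, (13) reduces to

$$M<M_*=\frac1{2L^2C\sigma^2\omega_\mathrm d^2}=\frac{8R_\mathrm e^4C^3}{L\,(4R_\mathrm e^2C-L)}.\tag{14}$$

In this range, $M_*$ increases with $C$ and lies between $2R_\mathrm e^2C^2/L$ and $4R_\mathrm e^2C^2/L$.

**Large Inertia**: As $M\to\infty$, the capacitances required by (14) and by (3) are, respectively,

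$$C\sim\frac1{R_\mathrm e}\sqrt{\frac{LM}2}\qquad\text{and}\qquad C_0\sim M\sqrt{\frac K{R_\mathrm e}} .$$

The LPF thus loses an unbounded factor. The reason is visible in the identity $1/M=\frac2\pi\int_0^\infty\operatorname{Re}Z\,d\omega$. Inertia fixes the total area under the virtual resistance, and a slow LPF spends nearly all of it far below the resonance.

**Unlimited Inertia for a Group**: Let $S$ be a nonempty proper subset of the converters. By (12), its members can all have arbitrarily large inertia, with the other inertias fixed and small enough, if and only if the other converters have parallel inductance at most $2R_\mathrm e^2C$.

### D. Nonlinear and Adaptive Control

We now take $n=1$ and drop linearity and passivity. Let $u$, $\Delta i$, and $\Delta v$ be the deviations of $v_\mathrm{ref}$, $i$, and $v$ from the equilibrium at $P_\mathrm r$. We say that a control law, started at rest, has inertia at least $M$ if

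$$|u(t)|\le\frac1M\int_0^t|\Delta i(t')|\,dt'\qquad\text{for all }t\ge0 .\tag{15}$$

This holds for every linear law with $M(Z)\ge M$ in the sense of (2), including nonpassive and delayed ones. It also holds for every adaptive law $m(t)\dot u=-u/K-\Delta i$ with $m(t)\ge M$, however $m(t)$ is chosen.

**Universal Inertia Bound.** *Let $\bar M=8M_*$ if $C>L/(2R_\mathrm e^2)$, and let $\bar M=8L/R_\mathrm e^2$ otherwise. The equilibrium has a neighborhood $U$ in the $(i,v)$ plane, independent of the controller, with the following property. If (15) holds with $M\ge\bar M$, no solution of the nonlinear circuit that starts off the equilibrium remains in $U$ for all time.*

*Proof.* The circuit equations are $L\,\Delta\dot i=u-\Delta v$ and $C\Delta\dot v=\Delta i+G\Delta v+O(\Delta v^2)$. We introduce a complex coordinate $\zeta$ and constants $\alpha$ and $\kappa$.

Case 1 ($C>L/(2R_\mathrm e^2)$): Let $\zeta=\Delta i+j(\sigma\Delta i+\Delta v/L)/\omega_\mathrm d$. Then

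$$\dot\zeta=(\sigma+j\omega_\mathrm d)\zeta+(1+j\sigma/\omega_\mathrm d)\,u/L+O(|\zeta|^2).$$

Put $\alpha=\sigma$ and $\kappa=\omega_\mathrm d\sqrt{LC}$.

Case 2 ($C\le L/(2R_\mathrm e^2)$): Let $\zeta=\Delta i+jh$ with $h=\Delta i+G\Delta v$. Put $\alpha=R_\mathrm e/L$ and $\kappa=1/\sqrt2$. Then $G/C\ge2\alpha$, and

$$\tfrac12\tfrac d{dt}|\zeta|^2=\alpha\,\Delta i^2+(G/C-\alpha)h^2+u(\Delta i+h)/L+O(|\zeta|^3).$$

In both cases $\kappa<1$, $|\Delta i|\le|\zeta|$, and $\bar M=4/(\kappa^2\alpha^2L)$. Also, for almost every $t$,

$$\tfrac d{dt}|\zeta|\ge\alpha|\zeta|-|u|/(\kappa L)-O(|\zeta|^2).$$

Choose a bounded $U$ on which the last term is at most $(1-\kappa)\alpha|\zeta|/2$. Let $Q=\int_0^t|\Delta i|$, and consider the Chetaev-type function $W=|\zeta|-\alpha Q/2$. While the solution is in $U$, (15) gives

$$\dot W\ge\frac{\kappa\alpha}2|\zeta|-\frac{\kappa\alpha^2}4Q=\frac{\kappa\alpha}2W .$$

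Hence $|\zeta(t)|\ge W(t)\ge|\zeta(0)|e^{\kappa\alpha t/2}$, and the solution leaves $U$. ∎

For $M\ge8L/R_\mathrm e^2$, stability under (15) therefore requires $C>\sqrt{LM/32}/R_\mathrm e$. Nonlinear control can at most improve the constant in the square-root law. We do not claim that the factor eight is sharp.

### E. Meshed Grids with Line Losses

Consider a connected grid with $N$ buses. Bus $b$ has a capacitor $C_b>0$ and a CPL. The branches are the lines and $n\ge1$ converter feeders. Branch $e$ has inductance $L_e>0$ and resistance $\varepsilon r_e>0$. The CPLs have incremental conductances $-\varepsilon g_b$, where $0\le g_b\le G_b$. We let $\varepsilon\to0$ with all other data, including the droop gains, fixed.

In the coordinates $(\sqrt{L_e}\,i_e,\sqrt{C_b}\,v_b)$, the linearized grid is

$$\dot{\mathbf x}=(J+\varepsilon D(g))\mathbf x+B\mathbf u,\qquad\mathbf u=-\operatorname{diag}(Z_k)\,B^{\mathsf T}\mathbf x .\tag{16}$$

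Here $J$ is real and skew-symmetric, $D(g)=\operatorname{diag}(-r_e/L_e,\ g_b/C_b)$, and $B^{\mathsf T}\mathbf x$ is the vector of converter currents. The kernel of $J$ consists of loop currents. Attainability now requires stability for all $g$ in the box.

Let $\pm j\omega_m$, $m=1,\dots,N$, be the nonzero eigenvalues of $J$, with $\omega_m>0$. Let $\phi_m$ be a unit eigenvector for $j\omega_m$. Define

$$\sigma_m(g)=\phi_m^*D(g)\phi_m,\qquad\sigma_m=\sigma_m(G_1,\dots,G_N),\qquad c_{km}=|(B^{\mathsf T}\phi_m)_k|^2 .$$

Then $\sigma_m(0)<0$ and $\sigma_m(g)\le\sigma_m$. We call the modes *nondegenerate* if the $\omega_m$ are distinct and no $\sigma_m$ is zero. Consider the following inequalities in unknowns $a_{km}\ge0$:

$$\sum_ma_{km}\le\frac1{M_k}\ \text{ for all }k,\qquad\sum_kc_{km}a_{km}\ge\sigma_m^2\ \text{ whenever }\sigma_m>0 .\tag{17}$$

**Network Inertia Criterion.** *If the modes are nondegenerate, then for all sufficiently small $\varepsilon$ the inertias $M_k/\varepsilon^2$ are*

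1. *attainable if (17) has a solution with its second group of inequalities strict;*
2. *not attainable if (17) has no solution.*

*Proof.* 1) Set $a_{km}=0$ when $\sigma_m<0$. Scale the solution down slightly so that all inequalities in (17) are strict. For $\sigma_m>0$, put $2\gamma_m=\sum_kc_{km}a_{km}>\sigma_m^2$.

The function $h_m(p)=\sqrt{p^2+2\gamma_m}-p$ is PR with mass $\gamma_m$. Take $0<\delta<\sqrt{2\gamma_m}-\sigma_m$. Then $p+h_m(p+\delta)=\sqrt{(p+\delta)^2+2\gamma_m}-\delta$ stays a positive distance from $[0,\sigma_m]$ on $\mathbb H$. Lemma 1, applied to $h_m(\cdot+\delta)$, gives $f_m(p)=\sum_iw_i/(p-p_i)$ of mass $\gamma_m$ such that

$$p+f_m(p)\notin(-\infty,\sigma_m]\qquad\text{on }\mathbb H .\tag{18}$$

Define

$$Z_k^0(s)=\sum_{m:\,\sigma_m>0}\ \sum_\pm\frac{\varepsilon a_{km}}{2\gamma_m}\,f_m\Big(\frac{s\mp j\omega_m}\varepsilon\Big).$$

This function is real rational, stable, and passive, and $sZ_k^0\to\varepsilon^2\sum_ma_{km}$. Realize each partial fraction by a state

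$$\dot\xi=(\pm j\omega_m+\varepsilon p_i)\xi+\varepsilon d\,i_k,\qquad d^2=a_{km}w_i/(2\gamma_m),$$

which contributes $-\varepsilon d\,\xi$ to $u_k$.

The closed-loop matrix is $\mathcal J+\varepsilon E(g)$, where $\mathcal J$ is fixed and skew-Hermitian and $E$ is affine in $g$. By first-order perturbation theory [14], its eigenvalues are $j\omega+\varepsilon\lambda+o(\varepsilon)$, uniformly in $g$. Here $\lambda$ is an eigenvalue of the compression of $E(g)$ to the eigenspace of $\mathcal J$ at $j\omega$. There are three cases.

- At $\omega=0$, the compression is $D(g)$ restricted to loop currents, which is negative definite.
- At $\pm\omega_m$ with $\sigma_m<0$, we have $\lambda=\sigma_m(g)<0$.
- At $\pm\omega_m$ with $\sigma_m>0$, an eigenvalue $\lambda\in\mathbb H$ would satisfy $\lambda+f_m(\lambda)=\sigma_m(g)$, as elimination of the states $\xi$ shows. This contradicts (18).

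By compactness of the box, the closed loop is Hurwitz for all $g$ when $\varepsilon$ is small.

It remains to set the droop gains. Fix such an $\varepsilon$. Since $0\le Z_k^0(0)=O(\varepsilon^2)$, we may assume that $\Gamma_k=K_k-Z_k^0(0)>0$. Put $Z_k=Z_k^0+\Gamma_k\eta/(s+\eta)$ and $\Gamma=\operatorname{diag}(\Gamma_k)$.

As $\eta\to0$, the old eigenvalues change by $o(1)$. The $n$ new ones are $-\eta(1+\lambda)+o(\eta)$, uniformly in $g$, where $\lambda$ is an eigenvalue of $\Gamma T(g)$ [15]. Here $T(g)$ is the static admittance matrix of the previous closed loop, seen by voltage sources in series with the converters. It is real and symmetric, so $\lambda$ is real.

If $\lambda\le-1$, the unforced resistive network with converter resistances $Z_k^0(0)+\Gamma_k/|\lambda|\in[0,K_k]$ would have a nonzero steady state. For $\varepsilon\le1$, its nodal conductance matrix is at least $\mathcal Y_0-\varepsilon\operatorname{diag}(G_b)$. Here $\mathcal Y_0\succ0$ is the nodal matrix for line resistances $r_e$ and feeder resistances $r_e+K_k$. For small $\varepsilon$ this lower bound is positive definite, so no such steady state exists.

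Hence $\lambda>-1$. A small $\eta$ then gives stability on the whole box and keeps $1/M(Z_k)<\varepsilon^2/M_k$.

2) Suppose that the inertias are attained along a sequence $\varepsilon\to0$. By (5), $Z_k(s)=\int_{\mathbb R}d\nu_k(\omega)/(s-j\omega)$, where $\nu_k$ is symmetric and has mass at most $\varepsilon^2/M_k$.

Push $\varepsilon^{-2}\nu_k$ forward by $\xi=(\omega-\omega_m)/\varepsilon$. Along a subsequence, these measures have vague limits $\nu_{km}$. Windows of width $O(\varepsilon)$ around the points $\pm\omega_m$ are eventually disjoint. Thus $a_{km}=2\nu_{km}(\mathbb R)$ satisfies the first group in (17). Moreover,

$$\varepsilon^{-1}Z_k(j\omega_m+\varepsilon p)\to f_{km}(p)=\int\frac{d\nu_{km}(\xi)}{p-j\xi}$$

locally uniformly in $\operatorname{Re}p>0$.

The function $\chi(s)=\det(sI-J-\varepsilon D(g)+B\operatorname{diag}(Z_k)B^{\mathsf T})$ has no zero in $\operatorname{Re}s>0$. Since $j\omega_m$ is a simple eigenvalue of $J$, the functions $\varepsilon^{-1}\chi(j\omega_m+\varepsilon p)$ converge locally uniformly to a nonzero multiple of

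$$y_m(p)-\sigma_m(g),\qquad y_m(p)=p+\sum_kc_{km}f_{km}(p).$$

Let $\sigma_m>0$. As $g$ varies, $\sigma_m(g)$ covers $(0,\sigma_m]$. By Hurwitz's theorem, $y_m$ omits this interval. Hence $F=\sqrt{y_m^2-\sigma_m^2}$ is analytic with positive real part, and

$$F(p)=p+\frac{\sum_kc_{km}a_{km}-\sigma_m^2}{2p}+o(1/p),\qquad p\to+\infty .$$

The Herglotz representation of $\operatorname{Re}F$ gives $\operatorname{Re}F(p)\ge p$ for $p>0$. This yields the second group in (17), a contradiction. ∎

The first group in (17) means that a converter must pay separately for each mode that it damps. As an example, take $N$ identical buses joined in a path by identical lines. Give each bus its own converter and the parameters $L$, $C$, $G$, and let $r_e/L_e\le G/(2C)$ on every branch.

The voltage mode shapes are $\cos(\pi(m-1)(b-\frac12)/N)$, and the frequencies are distinct, with $\omega_m^2\ge1/(LC)$. Each mode stores half of its energy in the capacitors. Hence $\sigma_m\ge G/(4C)$ and $c_{km}\le1/(NL)$. For equal $M_k=M$, (17) forces

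$$NM\le16C^2/(LG^2).$$

In the limit $\varepsilon\to0$, taken at fixed $N$, the bound on the total inertia does not grow with the number of buses.

## IV. Proposed Design Guideline

For the single-bus model, the criterion can be applied before a controller is chosen.

*Step 1*: Compute $L$, $K$, and $R_\mathrm e$ at rated power. If $C\le L/(2R_\mathrm e^2)$, no admissible design exists.

*Step 2*: Sort the converters by $L_kM_k$ and check the $n$ inequalities (12). For one converter, check (14).

*Step 3*: If the inequality for a set $S$ fails, increase $C$ or lower an inertia in $S$. Retuning the other converters cannot repair it.

*Step 4*: If all inequalities hold, the sufficiency proof gives a construction. Well inside the attainable region, it is worth first trying a slow LPF plus one band-pass term near $1/\sqrt{LC}$.

The criterion does not bound the controller order, the decay rate, or the region of attraction. A practical design should keep a margin and check the inner control loops.

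## V. Numerical Examples

### A. Single Source Converter

The design example of [1] has $V_\mathrm n=200$ V, $K=0.2\ \Omega$, $L=1$ mH, $C=14$ mF, and $P_\mathrm r=30$ kW. This gives $G\approx1.126$ S. The requested bandwidth $\omega_\mathrm f=125$ rad/s corresponds to $M=40$ mF.

| | LPF, from (3) | Passive limit, from (14) |
|---|---|---|
| Capacitance needed for $M=40$ mF | 20.6 mF | 4.87 mF |
| Inertia limit for $C=14$ mF | 26 mF | 316 mF |

With an LPF, the capacitor must be enlarged. The admissible third-order law

$$Z(s)=\frac2{s+10}+\frac{23s}{s^2+200s+70000}$$

has the same droop gain and $M(Z)=40$ mF, and it works with the original capacitor.

To verify this, put $s=100p$. The characteristic polynomial is proportional to

$$1.4p^5+(2.94-g)p^4+(23.58-2.1g)p^3+(22.862-9.7g)p^2+(73.96-1.33g)p+7-1.4g .$$

Write its value at $p=j\sqrt x$ as $e(x)+j\sqrt x\,o(x)$. At $x=0,\,2,\,5.5,\,9,\,\infty$, the pair $(e,o)$ has the signs

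$$(+,+),\quad(-,+),\quad(-,-),\quad(+,-),\quad(+,+),$$

both for $g=0$ and for $g=1.13$. Since $e$ and $o$ are affine in $g$, the same signs hold in between. The roots of $e$ and $o$ thus interlace, and the Hermite–Biehler theorem gives stability at every load up to 30 kW.

### B. Multiple Source Converters

The three-converter system of [1] has $L_k=4,4,2$ mH, $K_k=1,1,0.5\ \Omega$, $C=8$ mF, and $V_\mathrm n=200$ V. At 36 kW, we find $R_\mathrm e\approx0.481\ \Omega$ and $2R_\mathrm e^2C\approx3.7$ mH.

For inertias in the ratio $1:1:2$, (14) gives a total limit of about 34 mF. With a common LPF, (3) allows about 7.7 mF. Converters 1 and 2 can together have arbitrarily large inertia, because $L_3<3.7$ mH. Converters 1 and 3 cannot, whatever admissible law converter 2 uses, because $L_2>3.7$ mH.

## VI. Conclusion

For ideal converters feeding one CPL bus through lossless inductors, we determined exactly which inertias local passive linear controllers can provide over the full load range. For one converter, the proportionality between virtual and physical capacitance found for the LPF belongs to that filter. The circuit imposes a square-root law, which persists for all controllers satisfying (15).

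For meshed lossy grids with nondegenerate modes, the attainable inertias are described by a linear program when loads and losses are small. An exact criterion for such grids at finite loading, and the best constant for nonlinear control, remain open.

## References

[1] H. Tu, H. Yu, and S. Lukic, "Impact of virtual inertia on DC grid stability with constant power loads," arXiv:2211.04242, 2022.

[2] W. Wu *et al.*, "A virtual inertia control strategy for DC microgrids analogized with virtual synchronous machines," *IEEE Trans. Ind. Electron.*, vol. 64, no. 7, pp. 6005–6016, 2017.

[3] X. Lu, K. Sun, J. M. Guerrero, J. C. Vasquez, L. Huang, and J. Wang, "Stability enhancement based on virtual impedance for DC microgrids with constant power loads," *IEEE Trans. Smart Grid*, vol. 6, no. 6, pp. 2770–2783, 2015.

[4] Y. Yang, C. Li, J. Xu, F. Blaabjerg, and T. Dragičević, "Virtual inertia control strategy for improving damping performance of DC microgrid with negative feedback effect," *IEEE J. Emerg. Sel. Topics Power Electron.*, vol. 9, no. 2, pp. 1241–1257, 2021.

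[5] C. Li, Y. Yang, T. Dragičević, and F. Blaabjerg, "A new perspective for relating virtual inertia with wideband oscillation of voltage in low-inertia DC microgrid," *IEEE Trans. Ind. Electron.*, vol. 69, no. 7, pp. 7029–7039, 2022.

[6] J. Krajacic, O. Stanojev, M. Schweizer, O. Karaca, G. Hug, and V. Lazarević, "Grid-forming characterization in DC microgrids," arXiv:2604.12804, 2026.

[7] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503, 2026.

[8] L. I. Smilen and D. C. Youla, "Stability criteria for tunnel diodes," *Proc. IRE*, vol. 49, 1961.

[9] I. T. Frisch, "A stability criterion for tunnel diodes," *Proc. IEEE*, vol. 52, 1964.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, pp. 1–16, 1980.

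[11] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, pp. 57–83 and 139–154, 1950.

[12] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, pp. 713–717, 1932.

[13] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, vol. 36, pp. 423–439, 1965.

[14] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976, ch. II.

[15] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986, ch. 2.
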